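\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ID}{\mathtt{ID}}
\newcommand{\apos}{\mathbf{v}}
\newcommand{\aneg}{\neg\mathbf{v}}

\title{Variable Shift SDD: A Short Proof of Exponential Succinctness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Variable Shift Sentential Decision Diagram (VS-SDD) is a variant of the
Sentential Decision Diagram (SDD) in which one node can serve several groups of
variables. Nakamura, Denzumi, and Nishino proved that there are functions of
$O(2^j)$ variables whose SDDs have size $\Omega(2^j)$ with every vtree, but whose
compressed VS-SDDs have size $O(j)$ with a suitable vtree. Their proof analyzes
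the matchings of a binary tree by a simultaneous induction on four functions. In
this paper, we prove the same theorem with a single one-line recurrence. We use
the complete decision tree whose nodes carry distinct variables. Each level of
this tree collapses to one VS-SDD node, which gives size exactly $2j$, whereas
every SDD has size at least $2^j$. Both bounds are within a factor of two of the
true minimum sizes.
\end{abstract}

\noindent\textbf{Keywords:} Boolean function, Sentential decision diagram,
Succinctness

\section{Introduction}
\label{sec:intro}

Decision diagrams save space by storing a repeated subfunction only once. The
\emph{Ordered Binary Decision Diagram} (OBDD)~\cite{bryant} and its
generalization, the \emph{Sentential Decision Diagram} (SDD)~\cite{darwiche}, do
so when the subfunctions are equal. The \emph{Variable Shift SDD} (VS-SDD) of
Nakamura, Denzumi, and Nishino~\cite{ndn} names variables by their relative
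position in a tree, called the vtree. It can therefore also share two copies of
a function that are written in different variables.

The main succinctness theorem for VS-SDDs~\cite[Theorem~13]{ndn} says that this
can reduce the size exponentially, even if the SDD may choose its own vtree. The
lower bound in that theorem is easy, since an SDD must mention every variable
that matters. The work lies in building a compressed VS-SDD of logarithmic size
for a function in which all variables matter. The original proof does this for
the function that recognizes matchings in a complete binary tree.

In this paper, we remove that work by changing the function. The key idea is to
branch only on single variables. An SDD node splits its inputs into cases, called
primes, and every input must fall into some case. A nontrivial prime thus forces
us to represent its complement too, and this is why the original induction
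carries negated functions. If the primes are just $X$ and $\neg X$, nothing of
the kind is needed. To involve many variables nevertheless, we let the two
branches compute the same function on disjoint sets of variables.

Our results are as follows. Throughout, size is the number of prime--sub pairs,
as in~\cite{ndn}.
\begin{itemize}
\item We give a short proof of the succinctness theorem, with explicit constants.
  For a function of $2^{j+1}-1$ variables, every SDD has size at least $2^j$,
  while one vtree admits a compressed and trimmed VS-SDD of size $2j$
  (Theorem~\ref{thm:main}).
\item We add two observations that this proof does not use. A function that
  essentially depends on $M$ variables has no VS-SDD of size below $\log_2 M$
  (Proposition~\ref{prop:opt}). Also, with a different function, the separation
  holds for VS-SDDs that are normalized as well (Proposition~\ref{prop:norm}).
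\end{itemize}
The results of~\cite{ndn} on canonicity and on operations are neither used nor
reproved here.

Sect.~\ref{sec:related} discusses earlier work. Sects.~\ref{sec:prelim}
and~\ref{sec:def} fix notation and recall the two data structures.
Sect.~\ref{sec:size} contains the proofs, and Sect.~\ref{sec:conclusion}
concludes.

\section{Related Works}
\label{sec:related}

The closest work is~\cite{ndn}, to which the definition of VS-SDDs and the
theorem are due. We also keep its literal-counting argument for the SDD lower
bound. Its upper bound uses four functions: the matching function, a variant
that forbids the two top edges, and the negations of both. Their decompositions
have compound primes, which must be shown to form partitions and must themselves
be decomposed.

Relative variable indices were used earlier for OBDDs, in the variable shifters
of Minato, Ishiura, and Yajima~\cite{minato} and in the differential BDDs of
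Anuchitanukul, Manna, and Uribe~\cite{diff}. The latter authors already point out
that the reduction can be exponential. Since our diagram branches only on single
variables, it is close in spirit to these structures. More recently,
CFLOBDDs~\cite{cflobdd} were shown to be exponentially smaller than OBDDs on some
families, by reusing components for both halves of the variables.
Proposition~\ref{prop:norm} applies that halving principle to the folklore
recursion for parity.

The function in our main proof is also known. It is the read-once decision tree,
a standard example of a function of low degree with exponentially many relevant
variables; see Chiarelli, Hatami, and Saks~\cite{chs}, who state the same
recurrence. Our contribution is the observation that this function proves the
VS-SDD theorem directly. Compared with the proof in~\cite{ndn}, ours follows one
function instead of four, never represents the negation of a compound function,
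and has no partition to check other than $\{X,\neg X\}$.

\section{Preliminaries}
\label{sec:prelim}

Uppercase letters denote Boolean variables, and bold uppercase letters denote
sets of them. We write $f|X$ and $f|\neg X$ for the functions obtained from $f$
by setting $X$ to true and to false. If these two differ, $f$ \emph{essentially
depends} on $X$. A list of functions is a \emph{partition} if each of them is
satisfiable and every assignment satisfies exactly one of them.

A \emph{vtree} is an ordered full binary tree whose leaves are labeled
bijectively by the variables. A \emph{left descendant} of a node is any node in
the subtree rooted at its left child, and a \emph{right descendant} is defined
likewise. We number the nodes $1,2,\ldots$ in preorder and write $\ID^{-1}(k)$
for the node numbered $k$. Two subtrees are \emph{isomorphic} if they agree as
ordered trees when the labels are ignored.

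\section{SDDs and Variable Shift SDDs}
\label{sec:def}

\begin{definition}[\cite{darwiche}]
Fix a vtree. An \emph{SDD} respecting a vtree node $w$ is one of the following.
\begin{itemize}
\item A constant $\top$ or $\bot$.
\item A literal $X$ or $\neg X$, where $w$ is the leaf labeled $X$.
\item A \emph{decomposition} $\{(p_1,s_1),\ldots,(p_n,s_n)\}$, where $w$ is
  internal. The \emph{primes} $p_i$ are SDDs that respect left descendants of $w$
  and represent a partition. The \emph{subs} $s_i$ are SDDs that respect right
  descendants of $w$. The function represented is $\bigvee_i(p_i\wedge s_i)$.
\end{itemize}
\end{definition}

A VS-SDD replaces absolute positions in the vtree by differences of node numbers.

\begin{definition}[\cite{ndn}]
Fix a vtree. A \emph{VS-SDD} is a pair $(\alpha,k)$ of a \emph{structure}
$\alpha$ and an integer \emph{offset} $k$. It represents a function
$\langle\alpha,k\rangle$ and has one of the following forms.
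\begin{itemize}
\item $\alpha$ is $\top$ or $\bot$, and represents that constant.
\item $\alpha$ is $\apos$ or $\aneg$, and $\ID^{-1}(k)$ is a leaf. If its label
  is $X$, then $\langle\apos,k\rangle=X$ and $\langle\aneg,k\rangle=\neg X$.
\item $\alpha$ is a decomposition $\{([p_i,d_i],[s_i,e_i]) : 1\le i\le n\}$, and
  $w=\ID^{-1}(k)$ is internal. The primes $(p_i,k+d_i)$ are VS-SDDs whose offsets
  number left descendants of $w$, and they represent a partition. The subs
  $(s_i,k+e_i)$ are VS-SDDs whose offsets number right descendants of $w$. We set
  $\langle\alpha,k\rangle=\bigvee_i
   \bigl(\langle p_i,k+d_i\rangle\wedge\langle s_i,k+e_i\rangle\bigr)$.
\end{itemize}
\end{definition}

Both kinds of diagram are stored as directed acyclic graphs. A prime--sub pair is
called an \emph{element}. The \emph{size} $|\alpha|$ is the total number of
elements, with each decomposition node counted once; neither the vtree nor the
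bit length of the integers is counted. Sharing in a VS-SDD is subject to the
\emph{identical vtree rule}: a decomposition node may be used at two offsets only
if the subtrees rooted at those offsets are isomorphic.

A diagram is \emph{compressed} if the subs of each decomposition represent
pairwise different functions. It is \emph{trimmed} if, ignoring offsets, no
decomposition has the form $\{(\top,\beta)\}$ or
$\{(\beta,\top),(\neg\beta,\bot)\}$. In particular, a diagram without constants
is trimmed. It is \emph{normalized} if the primes and subs of a decomposition at
$w$ always lie at the left and the right child of $w$, respectively.

\section{The Size of VS-SDDs}
\label{sec:size}

\subsection{Exponential Compression}

The following is Theorem~13 of~\cite{ndn}, with explicit constants in place of
$O(2^j)$, $\Omega(2^j)$, and $O(j)$.

\begin{theorem}
\label{thm:main}
For every $j\ge1$ there is a Boolean function $f_j$ of $2^{j+1}-1$ variables
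such that
\begin{enumerate}
\item[(a)] with any vtree, every SDD for $f_j$, compressed or not, has size at
  least $2^j$;
\item[(b)] with a particular vtree $v_j$, $f_j$ has a compressed and trimmed
  VS-SDD of size $2j$ that obeys the identical vtree rule.
\end{enumerate}
\end{theorem}

Let $f_0$ be a single variable, and let $v_0$ be its leaf. For $j\ge1$, take two
copies of $f_{j-1}$ and $v_{j-1}$ on disjoint variable sets $\mathbf Y$ and
$\mathbf Z$, and one new variable $X$. Writing a tree as the pair of its
subtrees, put
\[
 f_j=\bigl(X\wedge f_{j-1}(\mathbf Y)\bigr)\vee
     \bigl(\neg X\wedge f_{j-1}(\mathbf Z)\bigr),
 \qquad
 v_j=\bigl(X,\,(v_{j-1}(\mathbf Y),\,v_{j-1}(\mathbf Z))\bigr).
\]
Then $v_j$ has $2^{j+1}-1$ leaves and hence $2^{j+2}-3$ nodes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By induction, $f_j$ essentially depends on all its variables. Indeed,
$f_j|X=f_{j-1}(\mathbf Y)$ and $f_j|\neg X=f_{j-1}(\mathbf Z)$ essentially depend
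on all of $\mathbf Y$ and all of $\mathbf Z$, respectively, and in particular
they differ. So in any SDD for $f_j$, each of the $2^{j+1}-1$ variables occurs in
a literal that is a prime or a sub. An element holds at most two literals, so
there are at least $2^j$ elements.

(b) Define $\alpha_0=\apos$ and
\begin{equation}
\label{eq:alpha}
 \alpha_j=\bigl\{\,([\apos,1],[\alpha_{j-1},3]),\ \
                   ([\aneg,1],[\alpha_{j-1},2^{j+1}])\,\bigr\}.
\end{equation}
We claim that if $k$ numbers the root of a copy of $v_j$, then $(\alpha_j,k)$ is
a compressed VS-SDD for $f_j$ on the variables of that copy. This is clear for
$j=0$. For $j\ge1$, preorder gives the number $k+1$ to the leaf $X$, the number
$k+3$ to the root of $v_{j-1}(\mathbf Y)$, and the number
$k+3+(2^{j+1}-3)=k+2^{j+1}$ to the root of $v_{j-1}(\mathbf Z)$. Thus the primes
in~\eqref{eq:alpha} lie at the left child and represent the partition
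$X,\neg X$. The subs lie at right descendants, and by induction they are
compressed VS-SDDs for the different functions $f_{j-1}(\mathbf Y)$ and
$f_{j-1}(\mathbf Z)$. This proves the claim.

The decompositions of $(\alpha_j,1)$ are $\alpha_1,\ldots,\alpha_j$, with two
elements each, so its size is $2j$. It has no constants, so it is trimmed. Each
$\alpha_i$ is used only at copies of $v_i$, so the identical vtree rule holds.
\end{proof}

\subsection{Tightness and Normalization}

Part~(a) is tight up to a factor of two. Without any sharing, the recurrence for
$f_j$ is itself an SDD on $v_j$, with $2^j-1$ decompositions of two elements
each. The next proposition shows that the same is true of part~(b): every VS-SDD
for $f_j$ has size greater than $j$.

\begin{proposition}
\label{prop:opt}
With any vtree, the function represented by a VS-SDD $(\alpha,k)$ essentially
depends on at most $2^{|\alpha|}$ variables.
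\end{proposition}

\begin{proof}
This is clear for constants and literals. Otherwise, list the decomposition nodes
as $\gamma_1,\ldots,\gamma_r=\alpha$, each after those it points to, and let
$\gamma_i$ have $n_i$ elements. We show by induction that, at any offset where it
is used, $\gamma_i$ essentially depends on at most $2^{n_1+\cdots+n_i}$
variables. Each of its $2n_i$ primes and subs is a constant, a literal, or an
earlier decomposition, and so contributes at most $2^{n_1+\cdots+n_{i-1}}$
variables. The inequality $2n_i\le2^{n_i}$ completes the step.
\end{proof}

The succinctness theorem does not ask for a normalized VS-SDD, and the one
in~\eqref{eq:alpha} is not normalized. This property can be had with a second
node per level.

\begin{proposition}
\label{prop:norm}
For $j\ge1$, every SDD for the parity of $2^j$ variables has size at least
$2^{j-1}$. With the complete vtree of height $j$, this function has a compressed,
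trimmed, and normalized VS-SDD of size $4j-2$ that obeys the identical vtree
rule.
\end{proposition}

\begin{proof}
Parity essentially depends on every variable, so the count in
Theorem~\ref{thm:main}(a) gives the lower bound. Put $\beta_0^0=\apos$ and
$\beta_0^1=\aneg$, and for $b\in\{0,1\}$ put
\[
 \beta_j^b=\bigl\{\,([\beta_{j-1}^0,1],[\beta_{j-1}^{1-b},2^j]),\ \
                    ([\beta_{j-1}^1,1],[\beta_{j-1}^{b},2^j])\,\bigr\}.
\]
If $k$ numbers the root of a complete subtree of height $j$, its children are
numbered $k+1$ and $k+2^j$. By induction, $\langle\beta_j^b,k\rangle$ is the
exclusive-or of $b$ and the variables of that subtree: the primes say that the
left half has odd and even parity, respectively, and the subs account for the
right half. The primes form a partition, the subs are complementary, both lie at
the children, and no constant occurs. Each $\beta_i^b$ is used only at complete
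subtrees of height $i$. Finally, $(\beta_j^0,1)$ consists of $\beta_j^0$ and the
$2(j-1)$ decompositions $\beta_i^b$ with $1\le i<j$, so its size is $4j-2$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We gave a short proof of the theorem of Nakamura, Denzumi, and Nishino that
VS-SDDs can be exponentially smaller than SDDs. A complete decision tree with
distinct variables forces every SDD to be large, and with a suitable vtree it
becomes a chain of two-element VS-SDD nodes. The proof shows that the separation
comes from shifting alone and needs no branching on compound functions.

\begin{thebibliography}{9}

\bibitem{diff}
Anuchit Anuchitanukul, Zohar Manna, and Tom\'as~E. Uribe.
Differential BDDs.
In \emph{Computer Science Today}, pages 218--233, 1995.

\bibitem{bryant}
Randal~E. Bryant.
Graph-based algorithms for Boolean function manipulation.
\emph{IEEE Trans. Comput.}, C-35:677--691, 1986.

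\bibitem{chs}
John Chiarelli, Pooya Hatami, and Michael Saks.
An asymptotically tight bound on the number of relevant variables in a bounded
degree Boolean function.
arXiv:1801.08564, 2018.

\bibitem{darwiche}
Adnan Darwiche.
SDD: A new canonical representation of propositional knowledge bases.
In \emph{IJCAI}, pages 819--826, 2011.

\bibitem{minato}
Shin-ichi Minato, Nagisa Ishiura, and Shuzo Yajima.
Shared binary decision diagram with attributed edges for efficient Boolean
function manipulation.
In \emph{DAC}, pages 52--57, 1990.

\bibitem{ndn}
Kengo Nakamura, Shuhei Denzumi, and Masaaki Nishino.
Variable Shift SDD: A more succinct sentential decision diagram.
In \emph{SEA}, article 22, 2020.
Theorem numbers refer to arXiv:2004.02502.

\bibitem{cflobdd}
Meghana Sistla, Swarat Chaudhuri, and Thomas Reps.
CFLOBDDs: Context-free-language ordered binary decision diagrams.
arXiv:2211.06818, 2022.

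\end{thebibliography}

\end{document}
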